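# An Energy Proof of the Switching Diffusion Limit for LMS Tracking With Two-Time-Scale Markov Chains

Claude

*Autonomous unpublished manuscript*

*Abstract*—A continuous-time least-mean-squares (LMS) algorithm tracks a parameter driven by a finite Markov chain that moves quickly inside irreducible groups of states and slowly between the groups. Yin, Zhang, Moore, and Liu found that the scaled difference between this algorithm and its averaged version converges weakly to a switching diffusion. We give a short, self-contained proof, with two necessary corrections to the printed diffusion coefficient. The horizon is finite, the chain is time homogeneous and its initial group has a limiting law, the regressor is bounded, and the signals are independent of the chain. Stationarity and mixing of the signals are not required. The proof rests on one energy inequality for the linear differential equation satisfied by a moment generating function. It uses no martingale methods, perturbed test functions, asymptotic expansions, or earlier results on two-time-scale chains.

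*Index Terms*—Adaptive filtering, energy estimate, Markov chain, switching diffusion, two time scales.

## I. INTRODUCTION

THE subject of this paper is the error of a continuous-time LMS algorithm when the parameter being tracked jumps rapidly. The classical theory deals mainly with slowly drifting parameters (see [2] and [3]). In [1], the parameter is instead a function of a Markov chain whose transitions have rates of order $1/\varepsilon$ inside certain groups of states and of order one between them. The main result there, [1, Th. 4.1], states that the algorithm differs from its averaged version by $\sqrt\varepsilon$ times a process that converges to a switching diffusion.

The proof in [1] has two layers. It first imports the convergence of the aggregated chain, mean-square bounds for occupation measures, and estimates of transition probabilities from the singular perturbation theory of [4] (see also [5]). It then combines a perturbed test function, martingale averaging, and uniqueness for a martingale problem.

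The shortest alternative known to us solves a Poisson equation and applies the martingale central limit theorem, as is done for related models in [6] and [7]. For the present model, that route involves four further tasks. The quadratic variation must be averaged. The aggregated chain must be shown to converge. The two limits must be identified jointly, since the limiting quadratic variation is random. Finally, a regressor that is merely measurable in time must be smoothed or built into the corrector.

We avoid these tasks. Once we condition on the signals, the error is a continuous linear image of an additive functional of the chain. The moment generating function of this functional solves a linear ordinary differential equation, and we differentiate the squared norm of the solution. The resulting inequality has two terms on its left-hand side. The first gives tightness of the functional. The second lets us pass to the limit in the equation, which produces the averaged generator and the covariance together.

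The ingredients have a history. Deriving a central limit theorem for a finite chain from a differential equation with a small parameter goes back to Pinsky [8], and Kurtz [9] obtained limits of this form for abstract semigroups. Wu [10] bounded Feynman–Kac semigroups by means of the Dirichlet form. An energy bound followed by a weak limit of the flux is a standard way to derive diffusion limits of kinetic equations [11], [12], and Lemma 3.1 is a finite-dimensional version of that argument. Our contribution is to show that one such estimate suffices for the joint functional limit theorem.

Section II describes the model. Section III states the energy lemma and its consequence for additive functionals. Section IV gives the main theorem and compares it with the statement in [1]. Examples and closing remarks follow in Sections V and VI, and the proofs are collected in the Appendix. A prime denotes transposition, and $\mathbb 1$ is a column of ones. The letter $K$ stands for constants that do not depend on $\varepsilon$. Differential equations are understood to hold almost everywhere, with absolutely continuous solutions.

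## II. TWO-TIME-SCALE MODEL AND LMS ALGORITHM

Fix a horizon $T<\infty$, a step size $\mu>0$, and $\Theta_0\in\mathbb R^r$. The observation and the algorithm are

$$
y(t)=\varphi'(t)\theta(t)+e(t),\qquad
\dot\Theta^\varepsilon(t)=\mu\varphi(t)\big(y(t)-\varphi'(t)\Theta^\varepsilon(t)\big),\quad \Theta^\varepsilon(0)=\Theta_0. \tag{1}
$$

Here $\varphi(t)\in\mathbb R^r$ is the regressor and $e(t)\in\mathbb R$ is the noise. Let $\alpha^\varepsilon(\cdot)$ be a Markov chain on the finite set $\mathcal M=\mathcal M_1\cup\cdots\cup\mathcal M_l$ with generator

$$
Q^\varepsilon=\varepsilon^{-1}\widetilde Q+\widehat Q,\qquad \widetilde Q=\mathrm{diag}(\widetilde Q^1,\ldots,\widetilde Q^l),
$$

where $\widetilde Q^i$ is a generator on $\mathcal M_i$ and $\widehat Q$ is a generator on $\mathcal M$. The aggregated process is defined by $\overline\alpha^\varepsilon(t)=i$ when $\alpha^\varepsilon(t)\in\mathcal M_i$. We use the following conditions.

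A0) $\theta(t)=\widehat\theta(t,\alpha^\varepsilon(t))$, where each $\widehat\theta(\cdot,a)$ is bounded and measurable on $[0,T]$. The law of $\overline\alpha^\varepsilon(0)$ converges to some $\overline\pi$ as $\varepsilon\to0$.

A1) Every $\widetilde Q^i$ is irreducible.

A2) $(\varphi(\cdot),e(\cdot))$ is a measurable process independent of $\alpha^\varepsilon(\cdot)$. The regressor is bounded by a constant, and the paths of $e(\cdot)$ are integrable on $[0,T]$.

*Remark 2.1:* These conditions are weaker than those of [1], where $\widehat\theta$ is continuous in time and the signals are bounded, stationary, and mixing. The initial law is left unspecified in [1]. Our condition on it holds for any fixed initial law and is necessary for $\overline\alpha^\varepsilon(\cdot)$ to converge.

Let $\nu^i=(\nu_a:a\in\mathcal M_i)$ be the stationary distribution of $\widetilde Q^i$. All $\nu_a$ are positive by A1). Put $\overline\theta(t,i)=\sum_{a\in\mathcal M_i}\nu_a\widehat\theta(t,a)$. The averaged algorithm $\overline\Theta^\varepsilon(\cdot)$ is given by (1) with $\theta(t)$ replaced by $\overline\theta(t,\overline\alpha^\varepsilon(t))$. The scaled tracking error is

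$$
u^\varepsilon(t)=\big(\Theta^\varepsilon(t)-\overline\Theta^\varepsilon(t)\big)/\sqrt\varepsilon .
$$

## III. ENERGY ESTIMATE AND THE LIMIT SYSTEM

### A. Preliminary Results

Let $\mathcal C=C([0,T];\mathbb R^r)$ with the uniform norm, and let $\mathcal D=D([0,T];\{1,\ldots,l\})$ with the Skorohod topology. Apart from the continuous mapping theorem and Gronwall's inequality, we quote three textbook facts about weak convergence.

P1) Continuous processes that start at $0$ and satisfy $E|X^\varepsilon(t)-X^\varepsilon(s)|^4\le K(t-s)^2$ are tight in $\mathcal C$ [13, Ch. 16]. A family in $\mathcal D$ is tight if, with probability tending to one as $\delta\to0$ uniformly over the family, the jump times and the endpoints $0,T$ are more than $\delta$ apart [14, Sec. 13].

P2) A tight family in $\mathcal C\times\mathcal D$ converges weakly to a process $X$ in that space if its finite-dimensional distributions converge to those of $X$ [14, Sec. 13].

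P3) Random vectors converge in law to $X$ if their moment generating functions converge everywhere to that of $X$ and the latter is finite ([15] and the Cramér–Wold device).

Define

$$
N=\mathrm{diag}(\nu^1,\ldots,\nu^l),\quad J=\mathrm{diag}(\mathbb 1,\ldots,\mathbb 1),\quad \Pi=JN,\quad D=\int_0^\infty\big(\exp(s\widetilde Q)-\Pi\big)ds,
$$

where the $i$th block of $J$ has length $|\mathcal M_i|$. The integrand decays exponentially because each block is finite and irreducible. The matrix $D$ is block diagonal, and

$$
NJ=I,\qquad N\widetilde Q=0,\qquad \widetilde QJ=0,\qquad \widetilde QD=\Pi-I. \tag{2}
$$

The matrix $\overline Q=N\widehat QJ$ is a generator. We write $\overline\alpha(\cdot)$ for the chain with generator $\overline Q$ and initial law $\overline\pi$.

For row vectors indexed by $\mathcal M$, put $\langle p,q\rangle=\sum_a p_aq_a/\nu_a$, with norm $\|\cdot\|$. Since $\langle p\Pi,q\rangle=(pJ)(qJ)'$ is symmetric, $p\mapsto p\Pi$ is an orthogonal projection. For any vector $f$, expanding the square and using (2) gives

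$$
-2\sum_{a,b\in\mathcal M_i}\nu_a\widetilde q_{ab}f_af_b=\sum_{a,b\in\mathcal M_i}\nu_a\widetilde q_{ab}(f_a-f_b)^2\ge0. \tag{3}
$$

By A1), equality holds only if $f$ is constant on $\mathcal M_i$. Taking $f_a=p_a/\nu_a$ shows that the quadratic form $-\langle p\widetilde Q,p\rangle$ depends only on $p-p\Pi$ and is positive when that vector is nonzero. Hence, for some $c>0$,

$$
\langle p\widetilde Q,p\rangle\le-c\|p-p\Pi\|^2 . \tag{4}
$$

### B. Energy Bound

*Lemma 3.1:* Assume A1). Let $G(\cdot)$ be a measurable diagonal matrix function on $[s,t]$, with entries bounded by $\gamma$ in absolute value and with $NG(\cdot)J=0$. Let the row vector $p^\varepsilon(\cdot)$ solve

$$
\dot p^\varepsilon=p^\varepsilon\big(\varepsilon^{-1}\widetilde Q+\varepsilon^{-1/2}G+\widehat Q\big),\qquad p^\varepsilon(s)=p_0, \tag{5}
$$

and put $z^\varepsilon=(p^\varepsilon-p^\varepsilon\Pi)/\sqrt\varepsilon$. Then, with $K$ depending only on $\widetilde Q$ and $\widehat Q$,

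$$
\|p^\varepsilon(t)\|^2+c\int_s^t\|z^\varepsilon(\tau)\|^2d\tau\le\|p_0\|^2\exp\big(K(1+\gamma^2)(t-s)\big). \tag{6}
$$

Moreover, $p^\varepsilon(t)J\to p_0JU(s,t)$ as $\varepsilon\to0$, where

$$
\partial_tU(s,t)=U(s,t)B(t),\qquad U(s,s)=I,\qquad B=\overline Q+NGDGJ. \tag{7}
$$

### C. Weak Convergence

Call $w:[0,T]\times\mathcal M\to\mathbb R^r$ *centered* if $\sum_{a\in\mathcal M_i}\nu_aw(t,a)=0$ for all $t$ and $i$. For such a function, define

$$
\Gamma(t,i)=\sum_{a,b\in\mathcal M_i}\nu_aD_{ab}\,w(t,b)w'(t,a),\qquad \Sigma(t,i)=\Gamma(t,i)+\Gamma'(t,i). \tag{8}
$$

The matrix $\Sigma(t,i)$ is nonnegative definite. Indeed, if $g_a=\lambda'w(t,a)$ and $f=Dg$, then $\widetilde Qf=-g$, so $\lambda'\Sigma(t,i)\lambda$ equals the left-hand side of (3). With $W(\cdot)$ a standard $r$-dimensional Brownian motion independent of $\overline\alpha(\cdot)$, set

$$
x^\varepsilon(t)=\frac1{\sqrt\varepsilon}\int_0^tw(\tau,\alpha^\varepsilon(\tau))d\tau,\qquad
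x(t)=\int_0^t\Sigma^{1/2}(\tau,\overline\alpha(\tau))dW(\tau). \tag{9}
$$

*Theorem 3.2:* Assume A0) and A1), and let $w$ be nonrandom, bounded, measurable, and centered. Then

$$
E|x^\varepsilon(t)-x^\varepsilon(s)|^4\le K(t-s)^2,\qquad 0\le s\le t\le T, \tag{10}
$$

where $K$ depends on $w$ only through its bound. As $\varepsilon\to0$, $(x^\varepsilon(\cdot),\overline\alpha^\varepsilon(\cdot))$ converges weakly to $(x(\cdot),\overline\alpha(\cdot))$ in $\mathcal C\times\mathcal D$.

## IV. LIMIT OF THE SCALED TRACKING ERROR

From now on, $\Gamma$ and $\Sigma$ are given by (8) for the centered function

$$
w(t,a)=\varphi(t)\varphi'(t)\big[\widehat\theta(t,a)-\overline\theta(t,i)\big],\qquad a\in\mathcal M_i. \tag{11}
$$

They are random through $\varphi(t)$.

*Theorem 4.1:* Assume A0)–A2). As $\varepsilon\to0$, $(\Theta^\varepsilon(\cdot),u^\varepsilon(\cdot),\overline\alpha^\varepsilon(\cdot))$ converges weakly in $\mathcal C\times\mathcal C\times\mathcal D$ to $(\Theta(\cdot),u(\cdot),\overline\alpha(\cdot))$, where

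$$
\dot\Theta(t)=\mu\varphi(t)\big(\varphi'(t)\overline\theta(t,\overline\alpha(t))+e(t)-\varphi'(t)\Theta(t)\big),\qquad\Theta(0)=\Theta_0, \tag{12}
$$

$$
u(t)=-\mu\int_0^t\varphi(\tau)\varphi'(\tau)u(\tau)d\tau+\mu\int_0^t\Sigma^{1/2}(\tau,\overline\alpha(\tau))dW(\tau), \tag{13}
$$

and $\overline\alpha(\cdot)$, $W(\cdot)$, and $(\varphi(\cdot),e(\cdot))$ are independent. In addition,

$$
\sup_{t\le T}E|\Theta^\varepsilon(t)-\overline\Theta^\varepsilon(t)|^2\le K\varepsilon .
$$

*Remark 4.2:* This contains Theorem 3.4, Corollary 3.7, and Theorem 4.1 of [1], the last with two corrections. Let $E_t$ denote conditioning on the chain and the signals up to time $t$, and put

$$
R^\varepsilon(t)=\frac1\varepsilon\int_t^TE_t\,w(\tau,\alpha^\varepsilon(\tau))w'(t,\alpha^\varepsilon(t))d\tau .
$$

In [1], the coefficient of the Brownian motion is printed as the limit in probability of $R^\varepsilon(t)+R^\varepsilon(t)'$.

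First, the coefficient must be the square root of this quantity, since doubling $\widehat\theta$ doubles $u^\varepsilon$ but quadruples $R^\varepsilon$. Second, $R^\varepsilon(t)$ keeps oscillating with the fast state, so the limit has to be taken after integration in time (see Section V-B). This is also how it is used in [1, eq. (28)].

The next proposition confirms that the covariance of [1], read in this way, is our $\Sigma$. It plays no part in the proof of Theorem 4.1.

*Proposition 4.3:* Under A0)–A2), for each $t\le T$,

$$
E\Big|\int_0^t\big[R^\varepsilon(s)-\Gamma(s,\overline\alpha^\varepsilon(s))\big]ds\Big|\to0\quad\text{as }\varepsilon\to0 .
$$

## V. EXAMPLES

### A. Two Groups of Two States

Take $r=1$, a bounded regressor, $\mathcal M_1=\{1,2\}$, $\mathcal M_2=\{3,4\}$, and $\widehat\theta(t,a)=a$. Use the fast generators of [1, Sec. V],

$$
\widetilde Q^1=\begin{pmatrix}-2&2\\1&-1\end{pmatrix},\qquad \widetilde Q^2=\begin{pmatrix}-3&3\\4&-4\end{pmatrix}.
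$$

Then $\nu^1=(1/3,2/3)$ and $\nu^2=(4/7,3/7)$, and the blocks of $D$ are $(I-\mathbb 1\nu^1)/3$ and $(I-\mathbb 1\nu^2)/7$. Formula (8) gives $\Sigma(t,1)=4\varphi^4(t)/27$ and $\Sigma(t,2)=24\varphi^4(t)/343$.

### B. Need for the Corrections

Take $l=r=1$, $\widehat Q=0$, $\varphi\equiv1$, and $e\equiv0$. Use the generator $\widetilde Q^1$ above with initial law $\nu^1$, and let $\widehat\theta$ have the values $2$ and $-1$. Then $w=\widehat\theta$ and $\widetilde Q^1w=-3w$, so

$$
R^\varepsilon(t)=\tfrac13\big[1-\exp(-3(T-t)/\varepsilon)\big]\,w^2(\alpha^\varepsilon(t)).
$$

For $t<T$, this is close to $4/3$ with probability $1/3$ and close to $1/3$ otherwise. It therefore has no limit determined by $\overline\alpha(t)$ and the signals, which are constant here. Its time average tends to $\Gamma=2/3$. A direct computation gives $E|x^\varepsilon(t)|^2\to4t/3$, in agreement with the diffusion coefficient $\Sigma^{1/2}=\sqrt{4/3}$.

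## VI. FURTHER REMARKS

The argument never differentiates $G(\cdot)$, which is why measurable regressors cause no extra work. It also needs no initial layer correction, because only the group totals $p^\varepsilon(t)J$ are required to converge.

The noise $e(\cdot)$ cancels from $u^\varepsilon(\cdot)$. Suppose that the parameter carries an additive perturbation $\zeta(t)$ as in [1, Th. 4.2], and that the averaged algorithm retains it. Then $\varphi'\zeta$ can be absorbed into $e$, and Theorem 4.1 applies whenever the new signals satisfy A2).

We have not treated the other topics of [1], namely time-varying generators, transient states, moment bounds on an infinite horizon, and adaptive step sizes.

## APPENDIX

*Proof of Lemma 3.1:* We omit the superscript on $p$ and $z$. Since $p=p\Pi+\sqrt\varepsilon z$ and $\Pi\widetilde Q=0$, equation (5) reads

$$
\dot p=\varepsilon^{-1/2}(z\widetilde Q+pG)+p\widehat Q. \tag{14}
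$$

*Step 1 (energy).* The diagonal matrix $G$ is self-adjoint for $\langle\cdot,\cdot\rangle$, and $\Pi G\Pi=0$. Thus

$$
\langle pG,p\rangle=\langle pG,p\rangle-\langle p\Pi G,p\Pi\rangle=\sqrt\varepsilon\,\langle zG,p+p\Pi\rangle\le2\gamma\sqrt\varepsilon\,\|z\|\,\|p\|.
$$

Together with (4) and (5), this gives

$$
\frac{d}{d\tau}\|p\|^2\le-2c\|z\|^2+4\gamma\|z\|\,\|p\|+K\|p\|^2\le-c\|z\|^2+\Big(\frac{4\gamma^2}{c}+K\Big)\|p\|^2 .
$$

Gronwall's inequality, applied to the left-hand side of (6) as a function of $t$, proves (6). In particular, uniformly in $\varepsilon$, $p$ is bounded on $[s,t]$ and $z$ is bounded in $L^2[s,t]$.

*Step 2 (fast part).* Multiply (14) on the right by $\sqrt\varepsilon D$. By (2) and $z\Pi=0$, we have $z\widetilde QD=-z$. Hence

$$
\rho:=z-pGD=\sqrt\varepsilon\,(p\widehat Q-\dot p)D .
$$

The first expression shows that $\rho$ is bounded in $L^2$. The second shows that its integral over any subinterval is $O(\sqrt\varepsilon)$. Step functions are dense in $L^2$, so $\rho\to0$ weakly in $L^2$.

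*Step 3 (slow part).* Multiply (14) on the right by $J$, and put $q=pJ$. Using $\widetilde QJ=0$ and $\Pi GJ=0$, and then $p=qN+\sqrt\varepsilon z$, we obtain

$$
\dot q=zGJ+p\widehat QJ=p(GDG+\widehat Q)J+\rho GJ=qB+f,
$$

where $f=\rho GJ+\sqrt\varepsilon\,z(GDG+\widehat Q)J$ tends to $0$ weakly in $L^2$. By variation of constants,

$$
q(t)=p_0JU(s,t)+\int_s^tf(\tau)U(\tau,t)d\tau .
$$

The bounded function $U(\cdot,t)$ does not depend on $\varepsilon$, so the integral tends to $0$. $\square$

*Proof of Theorem 3.2:*

*Step 1 (moment generating functions).* Let $\alpha(\cdot)$ be a finite chain with generator $Q$, and let $V(\tau,a)$ be bounded and measurable. The Feynman–Kac formula says that the matrix

$$
M_{ab}(t)=E\Big[\exp\Big(\int_s^tV(\tau,\alpha(\tau))d\tau\Big)I_{\{\alpha(t)=b\}}\,\Big|\,\alpha(s)=a\Big]
$$

solves $\dot M=M(Q+\mathrm{diag}\,V)$ with $M(s)=I$. Indeed, the identity $\exp(\int_s^tV)=1+\int_s^t\exp(\int_s^\tau V)V\,d\tau$ and the Markov property give the integral form of this equation,

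$$
M(t)=\exp((t-s)Q)+\int_s^tM(\tau)\,\mathrm{diag}\,V(\tau)\,\exp((t-\tau)Q)\,d\tau .
$$

For $\lambda\in\mathbb R^r$, define

$$
M^\varepsilon_{ab}(s,t;\lambda)=E\big[\exp\big(\lambda'(x^\varepsilon(t)-x^\varepsilon(s))\big)I_{\{\alpha^\varepsilon(t)=b\}}\mid\alpha^\varepsilon(s)=a\big],
$$

and define $\overline M_{ij}(s,t;\lambda)$ in the same way from $(x,\overline\alpha)$. The rows of $M^\varepsilon$ solve (5) with $G(\tau)=\mathrm{diag}(\lambda'w(\tau,a):a\in\mathcal M)$. Since $w$ is centered and bounded, $NGJ=0$ and we may take $\gamma=K|\lambda|$. By (8),

$$
NG(\tau)DG(\tau)J=\mathrm{diag}\big(\tfrac12\lambda'\Sigma(\tau,i)\lambda:\ i=1,\ldots,l\big).
$$

Given $\overline\alpha(\cdot)$, the process $x(\cdot)$ has independent centered Gaussian increments, and $x(t)-x(s)$ has covariance $\int_s^t\Sigma(\tau,\overline\alpha(\tau))d\tau$. The Feynman–Kac formula with $V=\frac12\lambda'\Sigma\lambda$ therefore shows that $\overline M$ solves (7). Lemma 3.1 now yields

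$$
|M^\varepsilon(s,t;\lambda)|\le K\exp\big(K(1+|\lambda|^2)(t-s)\big),\qquad M^\varepsilon(s,t;\lambda)J\to J\overline M(s,t;\lambda). \tag{15}
$$

*Step 2 (tightness).* In the bound in (15), let $\lambda$ be $\pm(t-s)^{-1/2}$ times a coordinate vector. Each coordinate $\xi$ of $(x^\varepsilon(t)-x^\varepsilon(s))/\sqrt{t-s}$ then satisfies $E\cosh\xi\le K$. Since $\xi^4\le24\cosh\xi$, (10) follows. By P1), $\{x^\varepsilon(\cdot)\}$ is tight.

Next, fix $\Lambda>\max_a|\widehat q_{aa}|$. The chain $\alpha^\varepsilon(\cdot)$ can be realized by running the generator $\widetilde Q/\varepsilon$ between the points of a Poisson process of rate $\Lambda$, and applying the transition matrix $I+\widehat Q/\Lambda$ at those points. Its group can change only at the Poisson points, whose law does not depend on $\varepsilon$. Almost surely, there are finitely many of them in $[0,T]$, and they differ from $0$ and $T$. By P1), $\{\overline\alpha^\varepsilon(\cdot)\}$ is tight.

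*Step 3 (finite-dimensional distributions).* Fix $0=t_0<\cdots<t_n\le T$, $\lambda_k\in\mathbb R^r$, and $\kappa_k\in\mathbb R$. Let $\overline F_k=\mathrm{diag}(\exp(\kappa_ki):i\le l)$, and let $F_k$ be the diagonal matrix with entry $\exp(\kappa_ki)$ at each state of $\mathcal M_i$. Then $F_kJ=J\overline F_k$.

Write $M_k^\varepsilon$ and $\overline M_k$ for the matrices of Step 1 at $(t_{k-1},t_k;\lambda_k)$, and $\pi^\varepsilon$ for the law of $\alpha^\varepsilon(0)$. The Markov property and $\mathbb 1=J\mathbb 1$ give

$$
E\exp\Big(\sum_{k=1}^n\lambda_k'\big(x^\varepsilon(t_k)-x^\varepsilon(t_{k-1})\big)+\sum_{k=0}^n\kappa_k\overline\alpha^\varepsilon(t_k)\Big)=\pi^\varepsilon F_0M_1^\varepsilon F_1\cdots M_n^\varepsilon F_nJ\mathbb 1 .
$$

By (15), all factors are bounded, and $J$ can be moved from right to left with an error $o(1)$ at each move. Since $\pi^\varepsilon J\to\overline\pi$, the expression tends to

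$$
\overline\pi\,\overline F_0\overline M_1\overline F_1\cdots\overline M_n\overline F_n\mathbb 1 .
$$

This is the same moment generating function for $(x,\overline\alpha)$. An appeal to P3) and P2) completes the proof. $\square$

*Proof of Theorem 4.1:* Condition on the paths of $(\varphi,e)$. By A2), the law of the chain is unchanged, and the function $w$ in (11) satisfies the hypotheses of Theorem 3.2 with a bound that does not depend on the paths.

For $f\in\mathcal C$, let $\Psi f$ be the solution $v$ of $v(t)=f(t)-\mu\int_0^t\varphi\varphi'v\,d\tau$. The map $\Psi$ is linear, and Gronwall's inequality gives

$$
|\Psi f(t)|\le|f(t)|+K\int_0^t|f(\tau)|d\tau . \tag{16}
$$

Thus $\Psi$ is continuous on $\mathcal C$. For $\beta\in\mathcal D$, put

$$
\Xi\beta(t)=\Theta_0+\mu\int_0^t\varphi(\tau)\big[\varphi'(\tau)\overline\theta(\tau,\beta(\tau))+e(\tau)\big]d\tau .
$$

Skorohod convergence implies convergence almost everywhere, so $\Xi:\mathcal D\to\mathcal C$ is continuous by dominated convergence. Integrating (1) and its averaged version gives

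$$
u^\varepsilon=\mu\Psi x^\varepsilon,\qquad \Theta^\varepsilon=\Psi\Xi\overline\alpha^\varepsilon+\sqrt\varepsilon\,u^\varepsilon .
$$

The unique solutions of (13) and (12) are $u=\mu\Psi x$ and $\Theta=\Psi\Xi\overline\alpha$. Theorem 3.2 and the continuous mapping theorem therefore give, for each bounded continuous functional $H$,

$$
E\big[H(\Theta^\varepsilon,u^\varepsilon,\overline\alpha^\varepsilon)\mid\varphi,e\big]\to E\big[H(\Theta,u,\overline\alpha)\mid\varphi,e\big]\quad\text{a.s.}
$$

Taking expectations and using bounded convergence proves the weak convergence. Finally, (10) and (16) give $\sup_{t\le T}E|u^\varepsilon(t)|^2\le K$, which is the last assertion. $\square$

*Proof of Proposition 4.3:* First fix the signals. Let $\mathbf w(t)$ be the matrix with rows $w'(t,a)$, set equal to zero for $t>T$. Then $\Pi\mathbf w=0$. Duhamel's formula for $Q^\varepsilon=\varepsilon^{-1}\widetilde Q+\widehat Q$ gives

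$$
Y^\varepsilon(t):=\frac1\varepsilon\int_t^T\exp((\tau-t)Q^\varepsilon)\mathbf w(\tau)d\tau
=h^\varepsilon(t)+\int_t^T\exp((\tau-t)Q^\varepsilon)\widehat Qh^\varepsilon(\tau)d\tau,
$$

where

$$
h^\varepsilon(t)=\int_0^\infty\big(\exp(s\widetilde Q)-\Pi\big)\mathbf w(t+\varepsilon s)ds .
$$

The functions $h^\varepsilon$ are uniformly bounded and converge to $D\mathbf w$ in $L^1[0,T]$, by continuity of translation in $L^1$. Lemma 3.1 with $G=0$ shows that $\exp(\tau Q^\varepsilon)\to J\exp(\tau\overline Q)N$ in $L^2(d\tau)$. Hence $Y^\varepsilon$ is uniformly bounded and converges in $L^1[0,T]$ to $D\mathbf w+Jk$, for a bounded function $k(\cdot)$ determined by the signals.

By the Markov property and independence, the transpose of $\varepsilon^{-1}\int_t^TE_tw(\tau,\alpha^\varepsilon(\tau))d\tau$ is row $\alpha^\varepsilon(t)$ of the conditional expectation of $Y^\varepsilon(t)$ given the signals up to time $t$. Let $\widehat k'(t,i)$ be a jointly measurable version of the same conditional expectation of row $i$ of $k(t)$. Then $R^\varepsilon(t)-L(t,\alpha^\varepsilon(t))\to0$ in $L^1(dt\times P)$, where

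$$
L(t,a)=\Big[\sum_bD_{ab}w(t,b)+\widehat k(t,i)\Big]w'(t,a),\qquad a\in\mathcal M_i .
$$

Since $w$ is centered, $\sum_{a\in\mathcal M_i}\nu_aL(t,a)=\Gamma(t,i)$. Thus the columns of $L(t,a)-\Gamma(t,i)$ are bounded, centered, and determined by the signals. Applying (10) to them, conditionally on the signals, gives

$$
E\Big|\int_0^t\big[L(s,\alpha^\varepsilon(s))-\Gamma(s,\overline\alpha^\varepsilon(s))\big]ds\Big|\le K\sqrt\varepsilon .
$$

The proposition follows. $\square$
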